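\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\emph{Step #1.}}}

\begin{document}

\title{Technical progress and poverty traps\\ in optimal growth with non-concave technology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a permanent improvement of technology can make an optimizing
economy poorer in the long run. The framework is the infinite horizon model of
Bartaloni (2014), in the tradition of Skiba (1978). Production $F$ is increasing
and concave--convex--concave, with positive asymptotic slope; utility is strictly
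concave and obeys the Inada conditions and a growth bound.

Within this model we prove three facts. (i) For $F$ of class $\mathcal C^2$, a rise
in total factor productivity never lowers long-run capital, whatever the utility
function and the initial capital, if and only if $F$ is log-concave. Otherwise, for
suitable data, an arbitrarily small rise sends a growing economy into the poverty
trap. (ii) For suitable $F$ and utility, unbounded growth and collapse to zero
follow each other in any prescribed order along any finite list of productivity
levels. (iii) If relative risk aversion has oscillation at most $1$, higher
productivity never lowers long-run capital, whatever $F$; the constant $1$ is sharp.
\end{abstract}

\tableofcontents

\section{Introduction}

Poverty traps have been part of the theory of optimal growth since Skiba (1978) and
Dechert and Nishimura (1983). If the production function has a convex range, a
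planner may choose to accumulate capital when the initial stock exceeds a threshold,
and to run it down otherwise. Bartaloni (2014) and Acquistapace and Bartaloni (2017)
prove existence of optimal controls and develop dynamic programming for a general
utility function and a technology which is first concave, then convex, then concave
again.

For this model we ask the following question. Multiply the production function $F$
by a constant larger than one, and keep preferences and initial capital fixed. Output
and marginal product rise at every positive capital stock. Can an economy that would
have grown now choose to decline?

The comparative results on the threshold that we know of concern mainly patience.
Amir, Mirman and Perkins (1991) study the dependence of non-concave growth models on
the discount factor. Akao, Kamihigashi and Nishimura (2011, 2019), whose work is the
closest to ours, prove that the threshold increases continuously with the discount
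rate, in discrete and in continuous time. For a power utility, a rise in productivity
amounts to a fall in the discount rate after a change of units. For other utility
functions this equivalence fails. Steady states can be compared by local methods, as
in Huang, Pouzo and Rodr\'iguez-Clare (2026), and here they all move favourably: the
stable ones rise and the unstable one falls. But the threshold is in general not a
steady state; it depends on a global comparison of two paths (see Wagener (2003)). To
our knowledge the question above has not been considered before.

We call \emph{reversal} a fall of long-run capital caused by an improvement of
technology. Our results are the following.

1. Let $F(k,a)$ be a $\mathcal C^2$ family of technologies with $F_a>0$ and
$F_{ka}>0$. Reversals are excluded for all preferences if and only if $F_a/F_k$ is
non-decreasing in $k$ (Corollary \ref{cor:family}). For the family $aF(k)$ this says
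that $F$ is log-concave. If it is not, an arbitrarily small gain of productivity can
move long-run capital from above the convex range to below it
(Corollary \ref{cor:tfp}).

2. Neither the size nor the number of harmful improvements is bounded. Given finitely
many productivity levels, we may assign to each of them unbounded growth or collapse
to zero. One technology, one utility function and one initial capital realize the
whole assignment (Theorem \ref{thm:pattern}).

3. If the supremum and the infimum of $-cu''(c)/u'(c)$ differ by at most $1$, a rise
in productivity causes no reversal under any technology (Theorem \ref{thm:rra}). No
larger constant has this property (Theorem \ref{thm:sharp}). Power utilities, which
reduce to a change of the discount rate, are the case of oscillation zero.

The utility functions in our counterexamples satisfy all the assumptions of the model,
but they are built for the purpose and their curvature changes abruptly. We do not
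decide the question for every individual pair $(F,u)$.

Section 2 describes the model, and Section 3 collects the properties of optimal orbits
that we need. Section 4 proves that the condition in 1 is sufficient, by a change of
time. Section 5 proves that it is necessary, by reduction to an explicitly solvable
problem with three consumption levels. The last two sections deal with 2 and 3.

\section{The model}

\subsection{Qualitative description}

A planner owns a capital stock $k$, divides the output $F(k)$ between consumption $c$
and investment, cannot borrow, and maximizes discounted utility. A better technology
always raises the planner's welfare. Its effect on accumulation is less clear. It
increases the reward for saving, but it also moves consumption to a range where the
utility function may have a different shape.

\subsection{Production function and technical progress}

If the output $y=F(k)$ is taken as the state, the equation $\dot k=F(k)-c$ becomes
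\begin{equation}\label{eq:output}
\dot y=R(y)\,(y-c),\qquad R:=F'\circ F^{-1}.
\end{equation}
Thus technology matters only through the marginal product \emph{at a given output}.
After an improvement, a given output is produced with less capital. Where $F$ is convex,
less capital means a lower marginal product, and this may outweigh the direct gain. We
shall see that reversals occur, for some preferences, exactly when it does so somewhere.

\subsection{Quantitative description}

The first two definitions contain the assumptions of Bartaloni (2014).

\begin{defn}
A \emph{technology} is a function $F\in\mathcal C^1([0,+\infty))$ with $F(0)=0$,
$F'>0$ and $L:=\lim_{k\to+\infty}F'(k)>0$, which for some
$0<\underline k<\overline k$ is concave on $[0,\underline k]$, convex on
$[\underline k,\overline k]$ and concave on $[\overline k,+\infty)$. Hence
$\inf F'>0$ and $\overline M:=\sup F'<+\infty$. We extend $F$ linearly to $k<0$.

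The \emph{orbit} of a locally integrable control $c\ge0$ from $k_0\ge 0$ is the
solution of
\[
\dot k(t)=F(k(t))-c(t),\qquad k(0)=k_0 .
\]
The control is \emph{admissible}, $c\in\Lambda(k_0)$, if its orbit is non-negative on
$[0,+\infty)$.
\end{defn}

\begin{defn}
A \emph{utility function} is a strictly increasing, strictly concave
$u\in\mathcal C^0([0,+\infty))\cap\mathcal C^2((0,+\infty))$ with $u(0)=0$,
$u(+\infty)=u'(0^+)=+\infty$ and $u'(+\infty)=0$. For $\rho>0$, the preferences
$(u,\rho)$ are \emph{compatible} with $F$ if
\[
\lim_{t\to+\infty}e^{(\epsilon_0-\rho)t}\,u\bigl(e^{(L+\epsilon_0)t}\bigr)=0
\quad\text{for some }\epsilon_0>0 .
\]
We then call $(F,u,\rho)$ an \emph{economy}, and set
\[
U(c):=\int_0^{+\infty}e^{-\rho t}u(c(t))\dd t,\qquad
V(k_0):=\sup_{c\in\Lambda(k_0)}U(c).
\]
\end{defn}

If $u$ grows at most logarithmically, compatibility holds for every $\rho$ and $F$.
By Lemma \ref{lem:orbits} below, every optimal orbit is monotone. Its limit in
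$[0,+\infty]$ is what we call long-run capital.

\begin{defn}
An economy \emph{grows from} $k_0>0$ if all optimal orbits from $k_0$ have limit
greater than $k_0$. It \emph{declines from} $k_0$ if they all have limit less than $k_0$.

Let $(u,\rho)$ be compatible with two technologies $F^0,F^1$. There is a
\emph{reversal from $F^0$ to $F^1$} if, from some common initial capital, some optimal
orbit for $F^1$ has a strictly smaller limit than some optimal orbit for $F^0$.
\end{defn}

\begin{defn}
An \emph{improving family} is a family of technologies $F(\cdot,a)$, with $a$ in an
open interval $J$, such that $F$ is of class $\mathcal C^2$ and $F_a>0$, $F_{ka}>0$ on
$(0,+\infty)\times J$. We write $K(\cdot,a)$ for the inverse of $F(\cdot,a)$ and
$R(y,a):=F_k(K(y,a),a)$, so that
\begin{equation}\label{eq:R}
R_y=\frac{F_{kk}}{F_k},\qquad
R_a=F_{ka}-\frac{F_aF_{kk}}{F_k}=F_k\,\frac{\partial}{\partial k}\frac{F_a}{F_k}.
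\end{equation}
\end{defn}

The inequality $R_a\ge0$ thus has the form of the Spence--Mirrlees condition of static
comparative statics; see Milgrom and Shannon (1994).

\section{Preliminary results}

We rely on the following results of Bartaloni (2014, Sections 4--7); see also
Acquistapace and Bartaloni (2017).

\begin{thm}\label{thm:source}
Let $(F,u,\rho)$ be an economy.

i) $V$ is finite, continuous and strictly increasing on $[0,+\infty)$, and locally
Lipschitz on $(0,+\infty)$. Moreover $\Lambda(0)=\{0\}$ and $V(0)=0$.

ii) An optimal control exists for every $k_0\ge0$. If $c$ is optimal, with orbit $k$,
then for all $T>0$ the control $c(\cdot+T)$ is optimal at $k(T)$ and
\begin{equation}\label{eq:dpp}
V(k_0)=\int_0^Te^{-\rho t}u(c(t))\dd t+e^{-\rho T}V(k(T)).
\end{equation}

iii) $V$ is a viscosity solution of the Hamilton--Jacobi--Bellman equation. In
particular, if $V$ is differentiable at $z>0$, then
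$\rho V(z)\ge V'(z)(F(z)-c)+u(c)$ for all $c\ge0$.
\end{thm}

We also use three elementary facts from Section 3 of the same paper. A smaller control
gives a larger orbit. A constant $c\ge 0$ is admissible at $k_0$ if and only if
$c\le F(k_0)$, so that $\rho V\ge u\circ F$. Finally,
\begin{equation}\label{eq:budget}
\int_0^tc(s)\dd s\le k_0e^{\overline Mt}\qquad\forall c\in\Lambda(k_0),\ t\ge0 .
\end{equation}
By \eqref{eq:dpp}, along an optimal orbit $v(t):=V(k(t))$ is locally absolutely
continuous and
\begin{equation}\label{eq:v}
\dot v=\rho v-u(c)\quad\text{a.e.}
\end{equation}

We call $z>0$ a \emph{rest point} if the constant control $F(z)$ is optimal at $z$.
The next lemma is of a classical kind (for monotonicity see Hartl (1987)); we include
a proof which covers merely integrable controls.

\begin{lem}\label{lem:orbits}
Let $k$ be an optimal orbit from $k_0>0$.

i) $k$ is monotone. For almost every $z$ in its range, $V'(z)>u'(F(z))$ if $k$ is
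non-decreasing, and $V'(z)<u'(F(z))$ if $k$ is non-increasing.

ii) If the limit $\ell$ of $k$ lies in $(0,+\infty)$, it is a rest point. Every rest
point $z$ satisfies $F'(z)=\rho$.

iii) If $\ell\in(0,+\infty)$ and $F$ is convex near $\ell$, then $k$ is constant.
\end{lem}

\begin{proof}
i) Let $Z$ be the null set made of $0$ and of the points where $V$ is not
differentiable. Outside $Z$ we have $V'>0$, by Theorem \ref{thm:source}, iii) and
$u(+\infty)=+\infty$. Set $\phi:=F-(u')^{-1}(V')$ outside $Z$ and $\phi:=0$ on $Z$.
Since $k$ is locally absolutely continuous, $\dot k=0$ a.e.\ on $k^{-1}(Z)$. At almost
every other time, \eqref{eq:v} says that $c(t)$ gives equality in
Theorem \ref{thm:source}, iii), whence $u'(c(t))=V'(k(t))$. Therefore
$\dot k=\phi(k)$ a.e., and for every $T$
\[
\int_0^T|\dot k|\dd t=\int_0^T\operatorname{sgn}\phi(k)\,\dot k\dd t
=\int_{k_0}^{k(T)}\operatorname{sgn}\phi(z)\dd z\le|k(T)-k_0| .
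\]
So equality holds. Hence $k$ is monotone, and $\phi$ has the sign of the motion a.e.\
on the range of $k$.

ii) Set $G(z):=F(z)-\rho z$. Integration by parts gives
$\int_0^{+\infty}e^{-\rho t}c(T+t)\dd t=k(T)+\int_0^{+\infty}e^{-\rho t}G(k(T+t))\dd t$.
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
u(F(k(T)))\le\rho V(k(T))\le
u\Bigl(F(k(T))+\rho\int_0^{+\infty}e^{-\rho t}\bigl[G(k(T+t))-G(k(T))\bigr]\dd t\Bigr).
\end{equation}
Letting $T\to+\infty$ we get $\rho V(\ell)=u(F(\ell))$.

Now let $z$ be a rest point, and let $\varphi\ge0$ be a non-zero smooth function with
compact support in $(0,+\infty)$. For small $|\epsilon|$, the function
$z+\epsilon\varphi$ is the orbit of an admissible control. The derivative of its
utility at $\epsilon=0$ is $u'(F(z))(F'(z)-\rho)\int e^{-\rho t}\varphi\dd t$, and it
must vanish.

iii) By ii), $G$ is convex on an interval around $\ell$ and minimal at $\ell$. If $k$
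is not constant, choose $T$ with $k(T)\neq\ell$ in this interval. The integral in
\eqref{eq:jensen} is then non-positive, so both inequalities are equalities. By strict
concavity, $c=F(k(T))$ a.e.\ after $T$. Hence $k(T)=\ell$, a contradiction.
\end{proof}

\begin{lem}\label{lem:turn}
If there is a reversal from $F^0$ to $F^1$, then there is $z>0$ from which $F^0$ has a
non-decreasing optimal orbit and $F^1$ has a non-increasing optimal orbit.
\end{lem}

\begin{proof}
Let $\ell_1<\ell_0$ be the limits of the two orbits from $k_0$; clearly $k_0>0$. If
$\ell_1\le k_0\le\ell_0$, take $z=k_0$. If $k_0<\ell_1$, take $z=\ell_1$: it is a rest
point for $F^1$, and the orbit for $F^0$ crosses it upwards. If $k_0>\ell_0$, take
$z=\ell_0$, for the symmetric reason.
\end{proof}

\section{Monotonicity of long-run capital}

By \eqref{eq:output}, an economy with a larger $R$ can run through the same sequence of
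outputs and consumptions, only faster. Speed is an advantage along a rising path and a
disadvantage along a falling one. The integration by parts which expresses this is akin
to the comparison of discount rates in Quah and Strulovici (2013).

\begin{thm}\label{thm:suff}
Let $F$ be an improving family such that $F_a/F_k$ is non-decreasing in $k$ for every
$a$. Let $a_0<a_1$, and let $(u,\rho)$ be compatible with $F^i:=F(\cdot,a_i)$,
$i=0,1$. Then there is no reversal from $F^0$ to $F^1$.
\end{thm}

\begin{proof}
Let $V^i$ be the value functions, $W^i:=V^i(K(\cdot,a_i))$ and $R^i:=R(\cdot,a_i)$.
By \eqref{eq:R}, $R_a\ge0$, so $R^0\le R^1$. Suppose there is a reversal. Take $z$ and
the two orbits $k^0,k^1$ from Lemma \ref{lem:turn}, with limits
$\ell_0\ge z\ge\ell_1$. Let $I_i$ be the closure of the range of $F^i(k^i)$. Then
\begin{equation}\label{eq:ends}
\min I_0=F^0(z)<F^1(z)=\max I_1 .
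\end{equation}

\step1 \emph{The intervals $I_0$ and $I_1$ meet.} This is clear if $\ell_1=0$ or
$\ell_0=+\infty$. Otherwise $F_k(\ell_i,a_i)=\rho$, and by \eqref{eq:ends} it suffices
to prove $F^1(\ell_1)\le F^0(\ell_0)$. For $k\in[\ell_1,\ell_0]$, let $\beta(k)$ be the
minimizer of $|F_k(k,\cdot)-\rho|$ on $[a_0,a_1]$, so that $\beta(\ell_i)=a_i$. Since
$F_{ka}>0$, locally $\beta$ is either constant or the projection on $[a_0,a_1]$ of a
$\mathcal C^1$ implicit function. Hence it is Lipschitz. We have $\beta'=0$ a.e.\ where
$\beta\in\{a_0,a_1\}$, and $\beta'=-F_{kk}/F_{ka}$ elsewhere. So the derivative of
$F(k,\beta(k))$ is a.e.\ either $F_k$ or $F_kR_a/F_{ka}$. Both are non-negative, and
the claim follows.

\step2 \emph{$W^1\ge W^0$ on $I_0$, and $W^0\ge W^1$ on $I_1$.} Let $\{i,j\}=\{0,1\}$.
Take any tail of $k^i$, with control $c$ and output $y$, and set $v:=W^i(y)$. The function
\[
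\tau(t):=\int_0^t\frac{R^i(y(s))}{R^j(y(s))}\dd s
\]
has a continuous derivative lying between two positive constants. By
\eqref{eq:output}, $\tilde c:=c\circ\tau^{-1}$ is admissible for $F^j$, with output
$y\circ\tau^{-1}$. By \eqref{eq:v},
\[
\int_0^{\tau(T)}e^{-\rho s}u(\tilde c)\dd s
=\int_0^Te^{-\rho\tau}\dot\tau\,(\rho v-\dot v)\dd t
=v(0)-e^{-\rho\tau(T)}v(T)+\int_0^Te^{-\rho\tau}(1-\dot\tau)\,\dot v\dd t .
\]
If $i=0$ then $\dot\tau\le1$ and $\dot v\ge0$; if $i=1$ then $\dot\tau\ge1$ and
$\dot v\le0$. In both cases the last integral is non-negative. The boundary term tends
to $0$ for $i=1$, because $v$ is bounded. For $i=0$ we use $\dot\tau\le1$:
\[
e^{-\rho\tau(T)}v(T)=\int_T^{+\infty}e^{-\rho(\tau(T)+t-T)}u(c)\dd t
\le\int_T^{+\infty}e^{-\rho\tau(t)}u(c)\dd t\to0,
\]
since $U(\tilde c)<+\infty$ and $\inf\dot\tau>0$. Thus
$W^j(y(0))\ge U(\tilde c)\ge W^i(y(0))$. The claim follows by continuity.

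\step3 By Step 2, $W^0=W^1$ on $I_0\cap I_1$. Suppose this interval has interior
points. At almost all of them $(W^0)'=(W^1)'\ge0$, and Lemma \ref{lem:orbits}, i) gives
\[
R^0(y)(W^0)'(y)>u'(y)>R^1(y)(W^1)'(y).
\]
This contradicts $R^0\le R^1$.

So $I_0\cap I_1=\{y\}$ for some $y>0$. By \eqref{eq:ends}, $y$ is the limit output of
one of the two orbits. Hence $W^0(y)=W^1(y)=u(y)/\rho$, and $z_i:=K(y,a_i)$ is a rest
point for $F^i$, for both $i$. It follows that $R(y,a_0)=\rho=R(y,a_1)$, so
$R_a(y,\cdot)=0$ on $[a_0,a_1]$. By \eqref{eq:R}, $F_{kk}(z_i,a_i)>0$. The orbit $k^i$,
stopped at $z_i$ if it ever gets there, is optimal and tends to $z_i$. By
Lemma \ref{lem:orbits}, iii) it is constant. Therefore $z_0=z_1=z$ and
$F^0(z)=y=F^1(z)$, against \eqref{eq:ends}.
\end{proof}

\section{Existence of reversals}

We now show that any violation of the hypothesis of Theorem \ref{thm:suff}, however
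slight, produces a reversal. The construction takes three steps.

\step1 We first replace utility functions by simpler objects. A \emph{window} is a
concave, strictly increasing, continuous and piecewise affine function $\bar u$ on an
interval $B=[b^-,b^+]\subset(0,+\infty)$. It describes a planner who cannot bear
consumption below $b^-$ and is sated at $b^+$.

Fix $F$, $\rho$ and $k_0$ with $b^-<F(k_0)<b^+$. A control is \emph{confined} if both
$c$ and $F(k)$ take values in $B$. Its \emph{payoff} is
$\int_0^{+\infty}e^{-\rho t}\bar u(c)\dd t$. Let $\cV$ be the supremum of the payoffs of
confined controls. Let $\cV^+$ and $\cV^-$ be the suprema under the further constraints
$k\ge k_0$ and $k\le k_0$, respectively.

\begin{lem}\label{lem:window}
Let $\rho,k_0>0$. For $j=1,\dots,q$, let $F^j$ be a technology and $\bar u_j$ a window
on an interval $B_j$ having $F^j(k_0)$ in its interior. Suppose the $B_j$ are pairwise
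disjoint. Then there is a single utility function $u$, of at most logarithmic growth,
such that $(F^j,u,\rho)$ grows from $k_0$ whenever $\cV_j^+>\cV_j^-$, and declines from
$k_0$ whenever $\cV_j^+<\cV_j^-$.
\end{lem}

\begin{proof}
Number the intervals from left to right and set
\[
\pi_n(c):=\begin{cases}
1&\text{to the left of }B_1,\\
n^{1-2j}\,\bar u_j'(c)&\text{in }B_j,\\
n^{-2j}&\text{between }B_j\text{ and }B_{j+1},\\
n^{-2q}/(1+c)&\text{to the right of }B_q .
\end{cases}
\]
For large $n$ this is positive and non-increasing, so $P_n(c):=\int_0^c\pi_n$ is
concave. Let $\chi_n$ be a smooth probability density supported in $[1-n^{-2q},1]$. Then
\[
u_n(c):=\int P_n(\theta c)\chi_n(\theta)\dd\theta+n^{-2q}\log(1+\sqrt c)
\]
is a utility function of logarithmic growth. Since $c\,\pi_n(c)$ is bounded uniformly
in $c$ and $n$, the first term differs from $P_n$ by $O(n^{-2q})$, uniformly. We show
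that for each $j$ all $u_n$ with $n$ large have the required property.

Fix $j$ and drop it from the notation of the window and of the technology. The function
$\hat u_n:=\bar u(b^-)+n^{2j-1}\bigl(u_n-P_n(b^-)\bigr)$ has the same optimal controls
as $u_n$; call $\hat V_n$ its value function. Write $[c]$ for the projection of $c$ on
$B$. By construction $\hat u_n\to\bar u$ uniformly on $B$, $\hat u_n(c)\to-\infty$ for
$c<b^-$, and for some $\delta_n\to0$
\begin{equation}\label{eq:hat}
\hat u_n(c)\le\bar u([c])+\delta_n\bigl(1+\log(1+c)\bigr)\qquad\forall c\ge0 .
\end{equation}
In particular $\liminf\hat V_n(k_0)\ge\cV$.

Let $c_n$ be optimal at $k_0$ for $u_n$, with orbit $k_n$, along any subsequence of
indices. By \eqref{eq:budget} and Jensen's inequality on unit intervals,
$\int_0^{+\infty}e^{-\rho t}\log(1+c_n)\dd t$ is bounded. As $\hat V_n(k_0)$ is bounded
below, for each $\delta>0$ the $e^{-\rho t}\dd t$-measure of $\{c_n\le b^--\delta\}$
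must tend to $0$. Passing to a further subsequence, $[c_n]$ and $c_n\wedge b^+$
therefore converge weakly in $L^2(e^{-\rho t}\dd t)$ to the same $B$-valued function
$c$. By \eqref{eq:hat} and the weak upper semicontinuity of continuous concave functionals,
\begin{equation}\label{eq:usc}
\limsup_n\int_0^Te^{-\rho t}\hat u_n(c_n)\dd t\le\int_0^Te^{-\rho t}\bar u(c)\dd t
\qquad\forall T\in(0,+\infty].
\end{equation}

The primitives of $c_n\wedge b^+$ converge locally uniformly. By Gronwall's inequality,
the orbits of these controls converge to the orbit $k$ of $c$, and so
$k\ge\limsup k_n\ge0$. Since $c\ge b^-$, the constant $b^-$ is admissible at every
$k(t)$, that is, $F(k)\ge b^-$. Let $T^*\le+\infty$ be the first time at which
$F(k)=b^+$. Set $c^*:=c$ before $T^*$ and $c^*:=b^+$ afterwards. Then $c^*$ is confined
and $c^*\ge c$, so by \eqref{eq:usc} its payoff is $\cV$. As the constant $b^+$ is not
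admissible at $k_0$, this also shows $\rho\cV<\bar u(b^+)$.

Suppose $\cV^+<\cV^-$ and all the $k_n$ are non-decreasing. Then $k\ge k_0$, and the
same holds for the orbit of $c^*$. Hence $\cV\le\cV^+$, which is absurd.

Suppose $\cV^+>\cV^-$ and all the $k_n$ are non-increasing. Since $\cV>\cV^-$, we have
$k(T)>k_0$ for some $T<T^*$. From \eqref{eq:dpp}, the inequality
$\hat V_n(k_n(T))\le\hat V_n(k_0)$ and \eqref{eq:usc}, we get
\[
(1-e^{-\rho T})\cV\le\int_0^Te^{-\rho t}\bar u(c)\dd t .
\]
Now follow $c$ up to time $T$, consume $b^+$ for the time $T'>0$ needed to return to
$k_0$, and then start $c^*$. This control is confined, and its payoff is at least
\[
(1-e^{-\rho T})\cV+e^{-\rho T}\Bigl[(1-e^{-\rho T'})\frac{\bar u(b^+)}{\rho}
+e^{-\rho T'}\cV\Bigr]>\cV,
\]
again absurd. Optimal orbits being monotone, the proof is complete.
\end{proof}

\begin{rem}\label{rem:scale}
Given $y_\circ$ and $\epsilon>0$, write $F(k)=y_\circ+\epsilon x$,
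$c=y_\circ+\epsilon\gamma$, $s=\rho t$ and $r(x):=R(y_\circ+\epsilon x)/\rho$. Then
\eqref{eq:output} reads $x'=r(x)(x-\gamma)$, that is, $\gamma=(x-x')+(1-1/r(x))x'$. For
a confined control, integration by parts gives
\begin{equation}\label{eq:scale}
\int_0^{+\infty}e^{-s}\gamma\dd s=x(0)+\int_0^{+\infty}e^{-s}g(x(s))\dd s,
\qquad g(x):=\int_{x(0)}^x\Bigl(1-\frac1r\Bigr).
\end{equation}
This is the transformation behind the most rapid approach paths of Spence and
Starrett (1975).
\end{rem}

\step2 We solve the problem that appears when a window shrinks to a point of the convex
range. Let $N>2$, $\lambda>0$ and $w(\gamma):=-\lambda\max\{\gamma,0\}$. Consider pairs
$(x,\gamma)$ with values in $[-1,N]$ such that $x'=x-\gamma$ and $x(0)=\xi$, with payoff
\begin{equation}\label{eq:limit}
\int_0^{+\infty}e^{-s}\Bigl[\tfrac12(x-m)^2+w(\gamma)\Bigr]\dd s .
\end{equation}
Let $v^+(\xi,m)$ and $v^-(\xi,m)$ be the suprema under the constraints $x\ge\xi$ and
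$x\le\xi$ respectively, and $D:=v^+-v^-$.

In Step 3, $\xi$ will be the initial output and $m$ the output at the unstable steady
state. Progress will raise both, the second by a fraction $\kappa$ of the first which
may be very small. So we need $D$ to be arbitrarily more sensitive to $m$ than to $\xi$.
This is the purpose of the intermediate consumption level $\gamma=0$.

\begin{lem}\label{lem:limit}
For every $\kappa>0$ there are $N$, $\lambda$ and $m_0$ such that $D$ is of class
$\mathcal C^1$ near $(-\frac12,m_0)$, and at that point $D=0$ and $D_\xi+\kappa D_m<0$.
\end{lem}

\begin{proof}
Choose $N>2$ with $\kappa\log N\ge4$, and set
\[
m_0:=\frac{1-2\log2}{3\log2}\in\bigl(-\tfrac12,0\bigr),\qquad
\lambda:=N-1-m_0\log N>1 .
\]
For $m$ near $m_0$, the equation $\zeta-N+m\log(N/\zeta)=-\lambda$ defines a smooth
function $\zeta=\zeta(m)$, with $\zeta(m_0)=1$ and $\zeta'(m_0)=-(\log N)/(1-m_0)$. Define
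\begin{align*}
p^+(x)&:=\zeta-x-(1+m)\log\frac{1+\zeta}{1+x},&\gamma^+(x)&:=-1,&&\xi\le x<\zeta,\\
p^+(x)&:=\zeta-x+m\log\frac x\zeta,&\gamma^+(x)&:=0,&&\zeta\le x\le N,\\
p^-(x)&:=-1-x+m\log(-x),&\gamma^-(x)&:=0,&&-1\le x\le\xi,
\end{align*}
and $\Phi^\pm:=\frac12(x-m)^2+(x-\gamma^\pm)p^\pm$. On each of the three intervals
$(x-\gamma^\pm)(p^\pm)'=m-x$. Moreover $p^+$ is continuous and $p^+(\zeta)=0$. Hence
$\Phi^\pm$ is of class $\mathcal C^1$, with derivative $p^\pm$.

For $m=m_0$ we find
\[
p^+(-\tfrac12)=-p^-(-\tfrac12)=p_0:=\tfrac56-\tfrac23\log2\in\bigl(0,\tfrac12\bigr).
\]
So $p^+(\xi)>0>p^-(\xi)$ for $(\xi,m)$ near $(-\frac12,m_0)$. For such $(\xi,m)$:
\begin{itemize}
\item on $[\xi,\zeta]$, $p^+$ is concave and vanishes at $\zeta$, so $p^+\ge0$;
\item on $[\zeta,N]$, $p^+$ decreases from $0$ to $-\lambda$;
\item on $[-1,\xi]$, $p^-$ is convex and vanishes at $-1$, so $p^-\le0$; also
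$p^-\ge-1-x>-\lambda$.
\end{itemize}
The maximum of $w(\gamma)-p\gamma$ on $[-1,N]$ is attained at $-1$ if $p\ge0$, at $0$
if $-\lambda\le p\le0$, and at $N$ if $p\le-\lambda$. Therefore
\[
\Phi^\pm(x)=\tfrac12(x-m)^2+\max_{\gamma\in[-1,N]}\bigl\{p^\pm(x)(x-\gamma)+w(\gamma)\bigr\}.
\]
Differentiating $e^{-s}\Phi^\pm(x(s))$, we get $v^\pm\le\Phi^\pm(\xi)$. Equality is
attained for $v^+$ by taking $\gamma=-1$ until $x=\zeta$, then $\gamma=0$ until $x=N$,
then $\gamma=N$. It is attained for $v^-$ by taking $\gamma=0$ until $x=-1$, then
$\gamma=-1$. Thus
\[
D=(1+\xi)\,p^+(\xi)-\xi\,p^-(\xi).
\]
At $(-\frac12,m_0)$ this gives $D=0$, $D_\xi=p^+-p^-=2p_0<1$, and
\[
D_m=\frac12\Bigl[\frac{1-m_0}{2}\,\zeta'(m_0)-\log4\Bigr]-\frac12\log2
=-\frac14\log N-\frac32\log2<-\frac1\kappa .\qedhere
\]
\end{proof}

\step3 We place a small copy of this problem at a point where $R_a<0$.

\begin{thm}\label{thm:nec}
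Let $F$ be an improving family with $F_aF_{kk}>F_kF_{ka}$ at a point $(k_*,a_*)$, and
set $\rho:=F_k(k_*,a_*)$. Then there are $a_0<a_*<a_1$ and $k_0$, as close as we wish
to $a_*$ and $k_*$, and a utility function $u$ of at most logarithmic growth, such that
$(F(\cdot,a_0),u,\rho)$ grows from $k_0$ and $(F(\cdot,a_1),u,\rho)$ declines from $k_0$.
\end{thm}

\begin{proof}
Let $y_*:=F(k_*,a_*)$ and $f:=F_a(k_*,a_*)$. By \eqref{eq:R}, at $(y_*,a_*)$ the numbers
\[
\mu:=\frac{R_y}{\rho},\qquad\kappa:=-\frac{R_a}{fR_y}
\]
are positive. Apply Lemma \ref{lem:limit} with this $\kappa$. Fix $\alpha_1>0$ so small
that, for $\alpha=\pm\alpha_1$ and $(\xi,m):=(-\frac12+\alpha,\,m_0+\kappa\alpha)$, the
function $D$ is continuous at $(\xi,m)$ and $\alpha D(\xi,m)<0$.

For small $\epsilon>0$ set $y_\circ:=y_*-\epsilon m_0$ and
$k_0:=K(y_\circ-\epsilon/2,\,a_*)$, and consider the window
\[
\bar u(y_\circ+\epsilon\gamma):=\gamma+\epsilon\mu\,w(\gamma),\qquad\gamma\in[-1,N].
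\]
These data do not depend on $\alpha$. We take the technology $F(\cdot,a)$ with
$a:=a_*+\epsilon\alpha/f$, and use the variables of Remark \ref{rem:scale}. As
$\epsilon\to0$, Taylor's formula gives
\[
x(0)=\xi+o(1),\qquad r(x)=1+\epsilon\mu\,(x-m)+o(\epsilon)\quad\text{uniformly on }[-1,N].
\]
By \eqref{eq:scale}, $\rho$ times the payoff of a confined control equals
\[
C_\epsilon+\epsilon\mu\Bigl\{\int_0^{+\infty}e^{-s}
\Bigl[\tfrac12(x-m)^2+w(\gamma)\Bigr]\dd s+o(1)\Bigr\},
\]
where $C_\epsilon$ does not depend on the control and the error is uniform.

The change of time $\dd\tau=r(x)\dd s$ maps the confined pairs bijectively onto the
pairs of Step 2 with the same initial point, and preserves the range of $x$. It replaces
the weight $e^{-s}$ by $e^{-s(\tau)}/r$. Since $r=1+O(\epsilon)$, this weight tends to
$e^{-\tau}$ in $L^1(0,+\infty)$, uniformly with respect to the control. The bracket in
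\eqref{eq:limit} is bounded, and so
\[
\frac{\rho\,(\cV^+-\cV^-)}{\epsilon\mu}=D(x(0),m)+o(1)\longrightarrow D(\xi,m).
\]
For small $\epsilon$, therefore, $\cV^+>\cV^-$ at $a_0:=a_*-\epsilon\alpha_1/f$ and
$\cV^+<\cV^-$ at $a_1:=a_*+\epsilon\alpha_1/f$.

Finally, the sequence $u_n$ in the proof of Lemma \ref{lem:window}, with $q=1$, depends
only on the window. For each of the two technologies all its terms of large index give
the desired behaviour. So one of them gives it for both.
\end{proof}

Theorems \ref{thm:suff} and \ref{thm:nec} together yield our main result.

\begin{cor}\label{cor:family}
For an improving family $F$ the following are equivalent:

i) for all $a_0<a_1$ and all preferences compatible with both technologies, there is no
reversal from $F(\cdot,a_0)$ to $F(\cdot,a_1)$;

ii) $F_a/F_k$ is non-decreasing in $k$ for every $a$.
\end{cor}

\begin{cor}\label{cor:tfp}
Let $F$ be a technology of class $\mathcal C^2$ on $(0,+\infty)$, and fix $\rho>0$.

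i) If $\log F$ is concave, there is no reversal from $A_0F$ to $A_1F$, for any
$0<A_0<A_1$ and any compatible preferences.

ii) Otherwise, let $FF''>(F')^2$ at $k_*$. There are $A_0<A_1$, with ratio as close to
$1$ as we wish, a capital $k_0$ and a compatible $u$ with the following property: all
optimal orbits from $k_0$ have limit at least $\overline k$ under $A_0F$, and at most
$\underline k$ under $A_1F$. If $F'(k_*)<L$, the former limit can be taken to be $+\infty$.
\end{cor}

\begin{proof}
The family $aF(k)$, $a>0$, is improving, and the ratio in Corollary \ref{cor:family} is
$F/(aF')$. This gives i). For ii), apply Theorem \ref{thm:nec} with
$a_*=\rho/F'(k_*)$. Since $F''(k_*)>0$, we may take $k_0\in(\underline k,\overline k)$.
By Lemma \ref{lem:orbits}, iii), no non-constant optimal orbit has its limit in this
interval. If $F'(k_*)<L$, we may take $A_0L>\rho$. Then $A_0F'>\rho$ on
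$[\overline k,+\infty)$, where there is consequently no rest point.
\end{proof}

\begin{rem}
In case ii), long-run output falls too, as soon as
$A_1/A_0<F(\overline k)/F(\underline k)$. This case occurs whenever
$F'(\overline k)/F'(\underline k)>F(\overline k)/F(\underline k)$, that is, whenever
across the convex range the marginal product rises by a larger factor than output. The
initial concave phase of the technology, which makes $F(\underline k)$ positive, is
what makes this inequality easy to satisfy.
\end{rem}

\section{Further properties of reversals}

Theorem \ref{thm:nec} concerns a small improvement of a given technology. If the convex
range is short, much more can happen.

\begin{thm}\label{thm:pattern}
Let $\rho>0$, $0<A_1<\dots<A_q$ and $S\subseteq\{1,\dots,q\}$. There are a smooth
technology $F$ and a utility function $u$, of at most logarithmic growth, such that all
optimal orbits of $(A_jF,u,\rho)$ from $k_0=1$ tend to $+\infty$ if $j\in S$, and to
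$0$ if $j\notin S$.
\end{thm}

\begin{proof}
Choose $l_\pm>0$ with $A_ql_-<\rho<A_1l_+$, and set $\beta_j^\pm:=\rho/(A_jl_\pm)$.
Since $\beta_j^+<1<\beta_j^-$, the function
\[
\Delta_j(\theta):=\theta^{\beta_j^+}+(1-\theta)^{\beta_j^-}-1,\qquad0<\theta<1,
\]
is positive near $0$ and negative near $1$. Choose $\theta_j$ with
$\Delta_j(\theta_j)>0$ if $j\in S$, and $\Delta_j(\theta_j)<0$ otherwise.

For $\delta\in(0,1)$, let $F(0)=0$ and let $F'$ be smooth, non-decreasing, equal to
$l_-$ on $[0,1-\delta]$ and to $l_+$ on $[1+\delta,+\infty)$. Set
$y_j:=A_jF(1)-\epsilon\theta_j$, and define windows by
$\bar u_j(y_j+\epsilon\gamma):=\gamma$ for $\gamma\in[0,1]$. Since $F(1)\ge l_-$, we can
fix $\epsilon>0$, independent of $\delta$, so that their domains are disjoint and
contained in $(0,+\infty)$.

Fix $j$ and use Remark \ref{rem:scale} for $A_jF$, with $y_\circ=y_j$. Then
$x(0)=\theta_j$. As $\delta\to0$, $1/r$ converges boundedly to $\beta_j^+$ on
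$(\theta_j,1]$ and to $\beta_j^-$ on $[0,\theta_j)$. Hence $g$ converges uniformly to a
function which decreases on $[0,\theta_j]$ and increases on $[\theta_j,1]$.

The pointwise largest confined orbit uses $\gamma=0$ until $x=1$, and then $\gamma=1$.
The smallest uses $\gamma=1$ until $x=0$, and then $\gamma=0$. By \eqref{eq:scale},
these two controls attain $\cV_j^+$ and $\cV_j^-$ up to $o(1)$. Computing their payoffs,
\begin{align*}
\rho\cV_j^+&=\exp\Bigl(-\int_{\theta_j}^1\frac{\dd x}{x\,r(x)}\Bigr)+o(1)
\longrightarrow\theta_j^{\beta_j^+},\\
\rho\cV_j^-&=1-\exp\Bigl(-\int_0^{\theta_j}\frac{\dd x}{(1-x)\,r(x)}\Bigr)+o(1)
\longrightarrow1-(1-\theta_j)^{\beta_j^-}.
\end{align*}
So for small $\delta$ each $\cV_j^+-\cV_j^-$ has the sign of $\Delta_j(\theta_j)$.
Lemma \ref{lem:window} gives a utility function for which $A_jF$ grows from $1$ if
$j\in S$ and declines otherwise. By Lemma \ref{lem:orbits}, a limit in $(0,+\infty)$ is
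impossible, because $F$ is convex everywhere.
\end{proof}

\section{The role of risk aversion}

We now leave the technology free and restrict preferences. Let
$\sigma(c):=-cu''(c)/u'(c)$ be the relative risk aversion, which here is the reciprocal
of the elasticity of intertemporal substitution.

\begin{thm}\label{thm:rra}
Suppose $\sup\sigma-\inf\sigma\le1$. Let $F$ be any technology, let $A>1$, and let
$(u,\rho)$ be compatible with $F$ and $AF$. Then there is no reversal from $F$ to $AF$.
\end{thm}

\begin{proof}
Set $u_0:=u$, $\rho_0:=\rho$, $u_1:=u(A\,\cdot)$ and $\rho_1:=\rho/A$. Replacing
$k(t),c(t)$ by $k(t/A),c(t/A)/A$ turns $(AF,u,\rho)$ into the economy $(F,u_1,\rho_1)$.
So we compare two economies $(F,u_i,\rho_i)$ with the same admissible controls. Let
$V_i$ be their value functions and $E_i:=u_i^{-1}(\rho_iV_i)$.

For $\eta>0$ and $c\ge0$ define
\[
H_i(\eta,c):=\rho_i\int_c^\eta\frac{u_i'(s)}{u_i'(\eta)}\dd s .
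\]
The function $\vartheta(s):=u'(As)/u'(s)=\exp\bigl(-\int_s^{As}\sigma(c)\dd c/c\bigr)$
satisfies $\vartheta(s)\le A\vartheta(\eta)$ for all $s,\eta>0$, by hypothesis. The
inequality is strict for $s$ near $\eta$. The ratio of the integrand of $H_1$ to that of
$H_0$, factors $\rho_i$ included, is $\vartheta(s)/(A\vartheta(\eta))$. Hence
\begin{equation}\label{eq:H}
0<H_1<H_0\quad\text{if }c<\eta,\qquad H_0<H_1<0\quad\text{if }c>\eta .
\end{equation}

Suppose there is a reversal, and take $z,k^0,k^1$ from Lemma \ref{lem:turn}. Let
$\{i,j\}=\{0,1\}$, let $c$ be the control of $k^i$, and set $\eta(t):=E_i(k^i(t))$. Let
$T^*\le+\infty$ be the first time at which $k^i=0$. By \eqref{eq:v},
$\dot\eta=H_i(\eta,c)$ a.e.\ on $[0,T^*)$. This is non-negative if $i=0$ and
non-positive if $i=1$. In both cases \eqref{eq:H} gives $\dot\eta\ge H_j(\eta,c)$,
strictly where $\dot\eta\ne0$. For $T<T^*$,
\[
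\rho_j\int_0^Te^{-\rho_jt}u_j(c)\dd t+e^{-\rho_jT}u_j(\eta(T))-u_j(\eta(0))
=\int_0^Te^{-\rho_jt}u_j'(\eta)\bigl[\dot\eta-H_j(\eta,c)\bigr]\dd t .
\]
The second term on the left vanishes as $T\to T^*$. For $i=1$ this is because $\eta$ is
bounded, and tends to $0$ if $T^*$ is finite. For $i=0$ we have $T^*=+\infty$ and
$u_0\le u_1\le Au_0$, whence
\[
e^{-\rho_1T}u_1(\eta(T))\le A\rho_0\int_T^{+\infty}e^{-\rho_1T-\rho_0(t-T)}u_0(c)\dd t
\le A\rho_0\int_T^{+\infty}e^{-\rho_1t}u_1(c)\dd t\to0 .
\]
We conclude that $E_j(z)\ge E_i(z)$, with strict inequality unless $k^i$ is constant.
This holds for both values of $i$, so both orbits are constant. Then
Lemma \ref{lem:orbits}, ii) gives $\rho_0=F'(z)=\rho_1$, which is false.
\end{proof}

The theorem covers, for instance, positive linear combinations of powers $c^p$ with
$0<p<1$. Its constant cannot be increased.

\begin{thm}\label{thm:sharp}
For every $\omega>1$ there are a technology $F$, numbers $A>1$ and $k_0>0$, and a
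utility function $u$ of logarithmic growth with $\frac12\le\sigma\le\frac12+\omega$,
such that $(F,u,1)$ grows from $k_0$ and $(AF,u,1)$ declines from $k_0$.
\end{thm}

\begin{proof}
For small $\alpha\ge0$ set
\[
\nu_\alpha:=2\sqrt{1-\omega\alpha^2/2},\qquad p_\alpha:=\omega\alpha+\nu_\alpha/2 .
\]
Since $p_\alpha-\alpha=1+(\omega-1)\alpha+O(\alpha^2)$, we can fix $\alpha_1>0$ and
$\theta$ such that $\nu_{\alpha_1}>\alpha_1$ and
\begin{equation}\label{eq:theta}
p_0=1<\theta<p_{\alpha_1}-\alpha_1 .
\end{equation}
The remaining data depend on a parameter $\epsilon\to0$.

\emph{The utility function.} Let $u(0)=0$ and
$u'(c)=\exp\bigl(-\int_1^c\sigma(s)\dd s/s\bigr)$. Here $\sigma$ is continuous, with
values in $[\frac12,\frac12+\omega]$, and equals $\frac12$ on $(0,1]$,
$\frac12+\omega$ on $[1+\epsilon^2,2]$, and $1$ on $[3,+\infty)$.

\emph{The technology.} Fix $\psi\in\mathcal C^1([0,+\infty))$, first convex and then
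concave, with $\psi(0)=\psi'(0)=0$, $|\psi'|\le\frac12$, $\psi'=-\frac12$ near
$+\infty$, and $\max\psi=\psi(\zeta)=1$ for some $\zeta$. Set $d:=\epsilon^{3/2}$,
$Q:=1-\theta\sqrt\epsilon$ and
\[
G(h):=\begin{cases}
Q\epsilon^2\psi(-h/\epsilon^2)&h\le0,\\
0&0\le h\le d,\\
\epsilon^2\psi((h-d)/\epsilon^2)&h\ge d .
\end{cases}
\]
The function $1+h+G(h)$ has slope in $[\frac12,\frac32]$, so it vanishes at one point
$-k_0\le-\frac23$. For small $\epsilon$, the formula $F(k_0+h):=1+h+G(h)$ defines a
technology with $L=\frac12$.

\emph{The functional.} Let $\alpha\in\{0,\alpha_1\}$ and $A:=1+\alpha\epsilon$, and
consider $(AF,u,1)$. Write $h:=k-k_0$ and
\[
\Gamma(h):=u'(A)\bigl[AG(h)+\alpha\epsilon h\bigr],\qquad
B(c):=u(A)+u'(A)(c-A)-u(c)\ge0 .
\]
As $AL<1$, we have $e^{-t}h(t)\to0$ for all admissible controls. Integration by parts gives
\begin{equation}\label{eq:U}
U(c)=u(A)+\int_0^{+\infty}e^{-t}\bigl[\Gamma(h)-B(c)\bigr]\dd t .
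\end{equation}
We have $u'(A)=1+O(\epsilon)$. By Taylor's formula with integral remainder, locally
uniformly in $\nu\in\mathbb R$,
\[
\epsilon^{-2}B(A-\epsilon\nu)\longrightarrow
b(\nu):=\frac{\nu^2}4+\omega\Bigl(\alpha\nu-\frac{\alpha^2}2
+\frac{\max\{\alpha-\nu,0\}^2}2\Bigr).
\]
The function $1+b(\nu)-p_\alpha\nu$ is coercive and has minimum $0$, attained at
$\nu_\alpha$. Since $B$ is convex, the infima converge as well. So, uniformly in $c\ge0$,
\begin{equation}\label{eq:B}
\epsilon^2+B(c)\ge\epsilon p_\alpha(A-c)-o(\epsilon^2).
\end{equation}
Let $V^+$ and $V^-$ be the suprema of $U-u(A)$ under the constraints $h\ge0$ and $h\le0$.

\emph{Estimate of $V^-$.} For $h\le0$ we have $\Gamma\le Q\epsilon^2+O(\epsilon^3)$.
Conversely, take $\dot h=-\epsilon$ until $h=-\zeta\epsilon^2$, and then stop. The
motion lasts $\zeta\epsilon$, and during it the bracket in \eqref{eq:U} is
$O(\epsilon^2)$. Afterwards the bracket equals $Q\epsilon^2+O(\epsilon^3)$. Hence
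\[
V^-=\epsilon^2-\theta\epsilon^{5/2}+O(\epsilon^3).
\]

\emph{Estimate of $V^+$.} Set
$\Pi:=\max_{h\ge0}\Gamma=\epsilon^2+\alpha\epsilon^{5/2}+O(\epsilon^3)$ and
$X:=\Pi-\Gamma(h)+B(c)\ge0$. Then $V^+=\Pi-\inf\int_0^{+\infty}e^{-t}X\dd t$. We claim
that this infimum is $(p_\alpha+o(1))\epsilon^{5/2}$.

Take $\dot h=\epsilon\nu_\alpha$ until $h=d+\zeta\epsilon^2$, and then stop. The motion
lasts $(1+o(1))\sqrt\epsilon/\nu_\alpha$. During it $\Gamma\ge0$ and
$c=A-\epsilon(\nu_\alpha+o(1))$, so $X\le(p_\alpha\nu_\alpha+o(1))\epsilon^2$.
Afterwards $c=A+O(d)$ and $X=O(\epsilon^3)$. This gives the upper bound.

For the lower bound, take any orbit with $h\ge0$, and let $T\le+\infty$ be the first
time at which $h=d$. Before $T$ we have $\Pi-\Gamma(h)\ge\epsilon^2-O(\epsilon^3)$ and
$A-c=\dot h+O(d)$. Hence $X\ge\epsilon^2/2$, and by \eqref{eq:B} also
$X\ge\epsilon p_\alpha\dot h-o(\epsilon^2)$. Together these give
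$(1+o(1))X\ge\epsilon p_\alpha\dot h$, with a uniform error. If $T\le\epsilon^{1/4}$, then
\[
\int_0^Te^{-t}X\dd t\ge e^{-T}\int_0^TX\dd t\ge(1-o(1))\,\epsilon p_\alpha d .
\]
If $T>\epsilon^{1/4}$, the same integral is at least $\epsilon^{9/4}/4$, which is larger
for small $\epsilon$. The claim follows.

Summing up,
\[
V^+-V^-=\bigl(\theta+\alpha-p_\alpha+o(1)\bigr)\,\epsilon^{5/2}.
\]
By \eqref{eq:theta}, for small $\epsilon$ this is positive when $\alpha=0$ and negative
when $\alpha=\alpha_1$. Since optimal orbits are monotone, the theorem holds with
$A=1+\alpha_1\epsilon$.
\end{proof}

\end{document}
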